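# When do two arms suffice in a dose finding study with an active control?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, Kettelhake and Bretz (2014) studied designs for estimating the dose of a new drug that matches an active control, when the responses come from an exponential family. For the EMAX model they gave numerical designs only. We ask when observations at doses other than the target are of any use in this model. We solve the design problem explicitly for every variance function that is a polynomial of degree at most four, which includes the Poisson, binomial and negative binomial distributions.

Two arms, the target dose and the control, are optimal if and only if the Fisher distance from the effect of the control to the boundary of the parameter space is at least half the Fisher length of the range of the dose response curve. Otherwise the optimal design uses the control, the two extreme doses and the dose at which this inequality becomes an equality. The rule is a form of the addition theorem for elliptic integrals. We extend it to arbitrary scalar targets, and we show that among the usual count models it characterizes the polynomial variance functions of degree at most four. We also correct two designs reported earlier for clinical trials.

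## 1 Introduction

Many dose finding studies compare a new drug with a marketed treatment. The quantity of interest is then the target dose, at which the two treatments have the same effect. A parametric dose response model, most often the EMAX model, allows patients treated at other doses to contribute to its estimation [see Ting (2006)].

Optimal designs for this problem were introduced by Dette et al. (2014a) for normal responses. In the EMAX model the locally optimal design then has two arms, the target dose and the control, so that nothing is gained by borrowing from other doses. Dette et al. (2014b) passed to exponential families and separated the allocation to the control from the choice of the doses. They solved the Michaelis-Menten model for four distributions, each by inspection of its Elfving set. For the EMAX model they regarded explicit expressions as very complicated and reported numerical designs for two trials. Later work has treated joint efficacy and toxicity outcomes [see Dette et al. (2016)].

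Without an active control, explicit EMAX designs for target doses are known for normal responses [see Dette et al. (2008, 2010)]. Complete class theorems bound the number of doses in many models and reduce the numerical effort [see Yang (2010), Hu et al. (2015)]. For two-parameter generalized linear models, Ford et al. (1992) used Elfving sets to decide between one-point and two-point designs. We know of no result that says when the two-arm design is optimal in the EMAX model for discrete data, or what replaces it.

This paper answers both questions with one rule for all quadratic and cubic variance functions [see Morris (1982), Letac and Mora (1990)], and for quartic ones. For Poisson counts, suppose that the mean runs from $a$ to $b$ over the dose range and that the control has mean $\Delta$. Then two arms are optimal exactly when
$$2\sqrt\Delta\ \ge\ \sqrt b-\sqrt a .$$
In particular, they are optimal for every comparator unless the drug changes the event rate more than ninefold.

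The dual of the design problem concerns polynomials with a curved majorant [see Rahman (1972), Nikolov and Shadrin (2012)]. The extremal polynomial that oscillates between the two bounds is a classical tool in design theory [see Studden (1968)]. The target dose requires other extremal polynomials, which do not oscillate in this way. We locate their contact points by Euler's method for the addition theorem of elliptic integrals [see McKean and Moll (1997)].

Section 2 describes the model and Section 3 gives the optimal designs for the target dose. Section 4 treats other target parameters. Section 5 shows that the restriction on the degree cannot be removed. All proofs are in the Appendix. Throughout, designs are locally optimal in the sense of Chernoff (1953).

## 2 The EMAX model for exponential families

At dose $d\in[L,R]\subset[0,\infty)$ the response has a distribution from a one-parameter exponential family, with parameter
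$$\mu=\eta(d,\vartheta)=\vartheta_0+\frac{\vartheta_1d}{\vartheta_2+d},\qquad \vartheta_1,\vartheta_2>0. \tag{2.1}$$
For $\vartheta_1<0$ the roles of $L$ and $R$ below are interchanged. We write $1/V(\mu)$ for the Fisher information about $\mu$ in one observation, and put $s=\sqrt V$. If $\mu$ is the mean of a natural exponential family, then $V$ is its variance function. If $\mu$ is the success probability of a negative binomial distribution, as in Dette et al. (2014b), then $V(\mu)=\mu^2(1-\mu)/r$.

Let $a=\eta(L,\vartheta)$ and $b=\eta(R,\vartheta)$. We assume that $V$ is smooth and positive on $[a,b]$. We identify a dose with its effect $\mu\in[a,b]$, and write $d(\mu)$ for the dose with effect $\mu$. The control has an unknown effect $\Delta\in(a,b)$, with Fisher information $1/\sigma_C^2$ per patient. The target dose is $d^*=d(\Delta)$.

An approximate design $\xi$ gives a proportion $w$ of the patients to the control. It distributes the others according to a probability measure $\tilde\xi$ with finite support in $[a,b]$. With $u=(\mu-\vartheta_0)/\vartheta_1$, the gradient of (2.1) and the information matrix for the drug are
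$$g(\mu)=\Big(1,\ u,\ -\frac{\vartheta_1}{\vartheta_2}u(1-u)\Big)^T,\qquad M(\tilde\xi)=\int \frac{g\,g^T}{V}\,d\tilde\xi. \tag{2.2}$$
The asymptotic variance of the estimated target dose is proportional to
$$\psi(\xi)=\frac1{\eta'(d^*)^2}\Big\{\frac{g(\Delta)^TM^-(\tilde\xi)\,g(\Delta)}{1-w}+\frac{\sigma_C^2}{w}\Big\}, \tag{2.3}$$
where $\eta'$ is the derivative with respect to the dose [see Dette et al. (2014b), Section 4]. We put $\psi=\infty$ if $g(\Delta)$ is not in the range of $M(\tilde\xi)$. A design minimizing $\psi$ is called *AC-optimal*.

Recall that $\tilde\xi$ is *$c$-optimal* if it minimizes $c^TM^-(\tilde\xi)c$ subject to estimability. A design is therefore AC-optimal if and only if $\tilde\xi$ is $c$-optimal for $c=g(\Delta)$, with minimal value $S^2$ say, and
$$w=\frac{\sigma_C}{S+\sigma_C}. \tag{2.4}$$
The *two-arm design* allocates patients to $d^*$ and to the control in the ratio $s(\Delta):\sigma_C$.

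By (2.2), the functions $y^Tg$ with $y\in\mathbb R^3$ form the space $\mathcal P_2$ of polynomials in $\mu$ of degree at most two. We identify a vector $c$ with the functional $y^Tg\mapsto y^Tc$ on $\mathcal P_2$. Then $g(\mu)$ is the evaluation $\delta_\mu$ at $\mu$. Let
$$\mathcal Q=\{q\in\mathcal P_2:\ |q|\le s\text{ on }[a,b]\}.$$
We use Elfving's theorem in the following form [see Elfving (1952), Pukelsheim (2006), Chapter 2].

**Lemma 2.1.** *Let $c\ne0$. Suppose that $q\in\mathcal Q$ and that*
$$c=\sum_i c_i\delta_{\mu_i},\qquad c_i\neq0,\qquad q(\mu_i)=\operatorname{sign}(c_i)\,s(\mu_i),$$
*with distinct $\mu_i\in[a,b]$. Put $S=\sum_i|c_i|s(\mu_i)$. Then $q$ maximizes $c$ on $\mathcal Q$, and the design with weights $|c_i|s(\mu_i)/S$ at the points $\mu_i$ is $c$-optimal, with value $S^2$. Conversely, $c$-optimal designs exist, and each of them arises in this way from any given maximizer $q$.*

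The *Fisher distance* [see Rao (1945)] and the Fisher length of the response range are
$$\rho(\mu,\nu)=\Big|\int_\mu^\nu\frac{dt}{s(t)}\Big|,\qquad \lambda=\rho(a,b).$$
The *Fisher midpoint* $m\in(a,b)$ is defined by $\rho(a,m)=\lambda/2$.

Now let $V$ be a polynomial of degree at most four, and count $\infty$ as a zero of multiplicity $4-\deg V$. Let $e_-$ and $e_+$ be the first zeros met when moving left and right from $[a,b]$ on the projective line. The distances to the boundary are
$$D_-(\mu)=\int_{e_-}^\mu\frac{dt}{s(t)},\qquad D_+(\mu)=\int_\mu^{e_+}\frac{dt}{s(t)}. \tag{2.5}$$
Each is finite if and only if the corresponding zero is simple. If there is no zero, we put $D_\pm=\infty$.

For $\deg V\le3$, the interval $(e_-,e_+)$ is just the largest interval containing $[a,b]$ on which $V>0$. In all examples below it is the parameter space. The path of integration in (2.5) can pass through $\infty$ only if $\deg V=4$.

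## 3 Optimal designs for estimating the target dose

Define the interval
$$[x_-,x_+]=\{\mu\in[a,b]:\ D_-(\mu)\ge\lambda/2\text{ and }D_+(\mu)\ge\lambda/2\}.$$
It contains $m$ in its interior, because $D_\pm(m)>\lambda/2$.

**Theorem 3.1.** *Let $V$ be a polynomial of degree at most four. Let $x$ be the point of $[x_-,x_+]$ nearest to $\Delta$, and let $\ell_a,\ell_x,\ell_b$ be the Lagrange polynomials for the nodes $a,x,b$. The AC-optimal design is unique. It allocates patients to the doses $L,\ d(x),\ R$ and to the control in the ratio*
$$|\ell_a(\Delta)|\,s(a)\ :\ |\ell_x(\Delta)|\,s(x)\ :\ |\ell_b(\Delta)|\,s(b)\ :\ \sigma_C. \tag{3.1}$$
*Its criterion value is $(S+\sigma_C)^2/\eta'(d^*)^2$, where $S$ is the sum of the first three terms in (3.1). In particular, the two-arm design is AC-optimal if and only if*
$$\min\{D_-(\Delta),\,D_+(\Delta)\}\ \ge\ \lambda/2. \tag{3.2}$$
*Otherwise all three doses are used, and the target dose is not one of them.*

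Thus the middle dose follows the target until its effect comes within distance $\lambda/2$ of the boundary, and then it stays fixed. Evaluating (2.5) gives the following formulas. Here $\vee$ and $\wedge$ denote maximum and minimum, and constant factors in $V$ do not affect $x$.

**Corollary 3.1.** *With $B=\sqrt{ab}+\sqrt{(1-a)(1-b)}$, the point $x$ in Theorem 3.1 is as follows.*

| distribution | $V(\mu)$ | finite distances | $x$ |
|---|---|---|---|
| normal, gamma, hyperbolic secant | $1,\ \mu^2,\ 1+\mu^2$ | none | $\Delta$ |
| Poisson | $\mu$ | $D_-=2\sqrt\mu$ | $\Delta\vee\frac14(\sqrt b-\sqrt a)^2$ |
| Bernoulli | $\mu(1-\mu)$ | $D_-=2\arcsin\sqrt\mu=\pi-D_+$ | $\big(\Delta\vee\frac{1-B}2\big)\wedge\frac{1+B}2$ |
| negative binomial (mean) | $\mu+\mu^2/r$ | $D_-=2\sqrt r\operatorname{arsinh}\sqrt{\mu/r}$ | $\Delta\vee\frac12\big(\sqrt{(r+a)(r+b)}-\sqrt{ab}-r\big)$ |
| negative binomial (probability) | $\mu^2(1-\mu)/r$ | $D_+=2\sqrt r\operatorname{artanh}\sqrt{1-\mu}$ | $\Delta\wedge\frac{2\sqrt{ab}}{1+\sqrt{ab}-\sqrt{(1-a)(1-b)}}$ |
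| inverse Gaussian | $\mu^3$ | $D_+=2/\sqrt\mu$ | $\Delta\wedge\frac{4ab}{(\sqrt b-\sqrt a)^2}$ |

For binary data, two arms are therefore optimal exactly when $|2\Delta-1|\le B$. The number $B$ is the Bhattacharyya coefficient of the response distributions at the lowest and the highest dose. For the Takács and arcsine families of Letac and Mora (1990), the distances (2.5) are elliptic integrals, and Theorem 3.1 applies without change.

**Remark 3.1.** The Fisher distance appears for a geometric reason. On the curve $y^2=V(\mu)$ it is the Abelian integral $\int d\mu/y$. By Abel's theorem, the integrals from $e_-$ to the four points in which a parabola $y=q(\mu)$ meets this curve have sum zero, modulo periods. For $\Delta<x_-$, the parabola in Lemma 2.1 passes through $(a,s(a))$ and $(b,-s(b))$ and touches the curve at $(x,s(x))$. Abel's relation reads
$$D_-(a)+2D_-(x)-D_-(b)=0,$$
which is $D_-(x)=\lambda/2$. The Appendix gives an elementary proof, which also shows that the parabola stays between $-s$ and $s$.

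**Remark 3.2.** As $a\to0$, the Poisson threshold tends to $b/4$ and the Bernoulli thresholds tend to $(1\mp\sqrt{1-b})/2$. These are the effects at the threshold doses found for the Michaelis-Menten model in Example 4.1(c),(d) of Dette et al. (2014b). Their separate formulas are thus limiting cases of (3.2).

**Remark 3.3.** Suppose that both treatments follow the same family, so that $\sigma_C=s(\Delta)$. By Theorem 3.1, $S\le s(\Delta)$, with equality exactly under (3.2). Hence the control receives half of the patients under (3.2), and more than half otherwise.

The two-arm design has efficiency $\frac14(1+S/s(\Delta))^2>\frac14$. This bound is sharp: for Poisson data with $b=1$, $a=\Delta^2$ and $\Delta\to0$, formula (3.1) gives $S=O(\Delta)$, while $s(\Delta)=\sqrt\Delta$.

**Remark 3.4.** Condition (3.2) remains sufficient for the optimality of two arms in any larger model whose gradient components span a space containing $\mathcal P_2$, because the same polynomial $q$ can be used in Elfving's theorem. Examples are the sigmoid EMAX model with unknown Hill exponent and the four-parameter logistic model.

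**Example 3.1.** We return to the two trials in Dette et al. (2014b), with the parameter values given there.

(a) In the gouty arthritis trial the responses are negative binomial, with $r=10$ for both treatments. The dose range is $[0,300]$ mg, $\vartheta=(0.26,0.73,10.5)$ and $\Delta=0.9206$, so that $d^*\approx100$ mg. We obtain $a=0.26$, $b=0.9653$ and $x=0.7473$. Condition (3.2) fails, and the optimal design has three doses. The two-arm design has efficiency $0.94$.

(b) In the migraine trial the responses are binary. The dose range is $[0,200]$ mg, $\vartheta=(0.098,0.2052,12.3)$ and $\Delta=0.2505$. We obtain $a=0.098$, $b=0.2913$ and $B=0.9685$. Two arms are optimal, as they would be for any comparator with an effect in $(a,b)$.

| trial | doses (mg) | allocation to the doses | control |
|---|---|---|---|
| gouty arthritis | $0,\ 21.1,\ 300$ | $1.0\%,\ 20.8\%,\ 26.6\%$ | $51.6\%$ |
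| migraine | $35.6$ | $50\%$ | $50\%$ |

Table 2 in the arXiv version of Dette et al. (2014b) lists the doses $\{5.44,300\}$ and $\{0,200\}$ for these two cases. Those designs cannot be AC-optimal. If two effects $\mu_1,\mu_2$ both differ from $\Delta$, then $(\mu-\mu_1)(\mu-\mu_2)$ vanishes on the support but not at $\Delta$, so the target dose is not estimable. In the migraine trial, the binomial and the normal assumption in fact lead to the same dose.

## 4 Optimal designs for other target parameters

The same method gives the optimal doses for any scalar function of $\vartheta$. Let $c\ne0$. For $x\in(a,b)$ write
$$c=c_a\delta_a+c_x\delta_x+c_b\delta_b,$$
and let $\tilde\xi_x$ be the design on $a,x,b$ with weights proportional to $|c_a|s(a)$, $|c_x|s(x)$ and $|c_b|s(b)$. We assume that $V$ takes a negative value somewhere on $\mathbb R$. This holds in every row of Corollary 3.1 except the first.

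**Theorem 4.1.** *Let $V$ be a polynomial of degree at most four that takes a negative value.*

*(a) The $c$-optimal design is unique and equals $\tilde\xi_x$ for some $x\in(a,b)$.*

*(b) If $c_ac_xc_b\ne0$, then $\tilde\xi_x$ is $c$-optimal if and only if $x$ satisfies the condition in the following table.*

| signs of $(c_a/c_x,\ c_b/c_x)$ | condition |
|---|---|
| $(+,-)$ | $D_-(x)=\lambda/2$ |
| $(-,+)$ | $D_+(x)=\lambda/2$ |
| $(-,-)$ | $x=m$ |
| $(+,+)$ | $D_+(x)=D_-(m)<\infty$ |

Whatever the target, an optimal three-dose design therefore has one of at most four middle doses. If $c$ is not a combination of $\delta_a$ and $\delta_b$, the only other candidates for $x$ are the roots of the linear equations $c\big((\mu-a)(\mu-x)\big)=0$ and $c\big((\mu-b)(\mu-x)\big)=0$. So the optimal design is always one of at most six explicit designs.

The next result gives the counterparts for discrete data of the normal-theory designs of Dette et al. (2010) and Dette et al. (2008).

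**Corollary 4.1.** *Let $V$ be as in Theorem 4.1.*

*(a) The optimal design for $\vartheta_2$ is $\tilde\xi_m$. It is also optimal for each $ED_p$, the dose achieving a fraction $p\in(0,1)$ of the effect $b-a$.*

*(b) Consider the minimum effective dose, which exceeds the effect of the dose $L$ by a given amount $\kappa\in(0,b-a)$. Its optimal design is $\tilde\xi_x$, where $c=\delta_{a+\kappa}-\delta_a$ and $x$ is the point of $[m,x_+]$ nearest to $a+\kappa$.*

Replacing the active control by placebo thus changes the rule for the middle dose in one place only: the interval $[x_-,x_+]$ becomes $[m,x_+]$.

## 5 Other variance functions

The rule of Theorem 3.1 can be stated for any exponential family, so one may ask whether it holds beyond degree four. The next result shows that its error is governed by the fifth derivative of $V$. We take the left boundary to be $0$, so that $0<a<b$ and $D_-(\mu)=\int_0^\mu dt/s(t)$.

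**Theorem 5.1.** *Let $V$ be continuous on $[0,b]$ with $V(0)=0$, and positive and five times continuously differentiable on $(0,b]$. Assume that $D_-$ is finite and that $V^{(5)}$ has no zero in $(0,b]$. If an AC-optimal design uses exactly the three effects $a<x<b$, and $\Delta<x$, then*
$$D_-(x)<\lambda/2\quad\text{if }V^{(5)}>0,\qquad D_-(x)>\lambda/2\quad\text{if }V^{(5)}<0.$$

For example, the compound Poisson families with $V(\mu)=\mu^p$, $1<p<2$, have $V^{(5)}<0$. For count data we obtain a converse of Theorem 3.1.

**Corollary 5.1.** *Consider a natural exponential family on $\{0,1,2,\dots\}$ with positive probabilities at $0$ and $1$, parametrized by its mean. The following statements are equivalent.*

*(i) Whenever $D_-(\Delta)<\lambda/2$, the design (3.1) with $x$ defined by $D_-(x)=\lambda/2$ is AC-optimal.*

*(ii) The variance function is a polynomial of degree at most four.*

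## 6 Conclusions

For the standard exponential families, the EMAX design problem with an active control is solved by comparing two Fisher distances. Other doses help only if the effect of the control is close to a boundary of the parameter space, relative to the range of the drug. In all other cases the optimal dose is the same as under the normal distribution.

The results have two limitations. First, they require the EMAX curve to act on a scale on which $V$ is a polynomial, so logit and log links are not covered. Second, the two-arm design depends on the unknown target and does not identify the whole curve. Its variance is best read as a benchmark: it is the infimum of (2.3) over nonsingular designs, and it is approached by moving a small fraction of the patients to other doses.

## References

Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* 24, 586–602.

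Dette, H., Bretz, F., Pepelyshev, A. and Pinheiro, J. (2008). Optimal designs for dose-finding studies. *J. Amer. Statist. Assoc.* 103, 1225–1237.

Dette, H., Kiss, C., Bevanda, M. and Bretz, F. (2010). Optimal designs for the emax, log-linear and exponential models. *Biometrika* 97, 513–518.

Dette, H., Kiss, C., Benda, N. and Bretz, F. (2014a). Optimal designs for dose finding studies with an active control. *J. R. Stat. Soc. B* 76, 265–295.

Dette, H., Kettelhake, K. and Bretz, F. (2014b). Designing dose finding studies with an active control for exponential families. arXiv:1410.8688.

Dette, H., Kettelhake, K., Schorning, K., Wong, W. K. and Bretz, F. (2016). Optimal designs for active controlled dose finding trials with efficacy-toxicity outcomes. arXiv:1601.00797.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 255–262.

Ford, I., Torsney, B. and Wu, C. F. J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. *J. R. Stat. Soc. B* 54, 569–583.

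Hu, L., Yang, M. and Stufken, J. (2015). Saturated locally optimal designs under differentiable optimality criteria. *Ann. Statist.* 43, 30–56.

Letac, G. and Mora, M. (1990). Natural real exponential families with cubic variance functions. *Ann. Statist.* 18, 1–37.

McKean, H. and Moll, V. (1997). *Elliptic Curves: Function Theory, Geometry, Arithmetic.* Cambridge University Press.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10, 65–80.

Nikolov, G. and Shadrin, A. (2012). On Markov–Duffin–Schaeffer inequalities with a majorant. II. arXiv:1210.7795.

Pukelsheim, F. (2006). *Optimal Design of Experiments.* SIAM.

Rahman, Q. I. (1972). On a problem of Turán about polynomials with curved majorants. *Trans. Amer. Math. Soc.* 163, 447–455.

Rao, C. R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* 37, 81–91.

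Studden, W. J. (1968). Optimal designs on Tchebycheff points. *Ann. Math. Statist.* 39, 1435–1447.

Ting, N. (ed.) (2006). *Dose Finding in Drug Development.* Springer.

Yang, M. (2010). On the de la Garza phenomenon. *Ann. Statist.* 38, 2499–2524.

## Appendix: proofs

Fix $x\in(a,b)$ and let $T$ be the tangent line to $s$ at $x$. Any $q\in\mathcal Q$ with $q(x)=s(x)$ is tangent to $s$ at $x$, and so has the form
$$q_\gamma(\mu)=T(\mu)-\gamma(\mu-x)^2.$$
Define
$$h=\frac{T-s}{(\mu-x)^2},\qquad H=\frac{T+s}{(\mu-x)^2},\qquad F(\mu,\gamma)=\frac{V-q_\gamma^2}{(\mu-x)^2}.$$
We extend $h$ and $F$ continuously to $\mu=x$, and put $H(x)=+\infty$. For $\mu\ne x$,
$$q_\gamma(\mu)=s(\mu)\iff\gamma=h(\mu),\qquad q_\gamma(\mu)=-s(\mu)\iff\gamma=H(\mu). \tag{A.1}$$
Moreover,
$$q_\gamma\in\mathcal Q\iff \max_{[a,b]}h\le\gamma\le\min_{[a,b]}H. \tag{A.2}$$

Where $V\ge0$ we have $F=(\gamma-h)\{T+s-\gamma(\mu-x)^2\}$. The zero set of $F$ there is the union of the graphs of $h$ and $H$. We call $\gamma$ the *height* of a point on these graphs, and $\int|d\mu|/s$ the *length* of a path along them.

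The partial derivative $F_\gamma=2q_\gamma$ equals $\pm2s$ on the graphs. By the implicit function theorem, a simple zero $\mu(\gamma)$ of $F(\cdot,\gamma)$ with $s(\mu(\gamma))>0$ therefore satisfies
$$\frac{|\mu'(\gamma)|}{s(\mu(\gamma))}=\frac{2}{|F_\mu(\mu(\gamma),\gamma)|}. \tag{A.3}$$

For a polynomial $V$ of degree at most four, put
$$\alpha_-=D_-(x)+D_-(a),\quad \alpha_+=D_+(x)+D_+(b),\quad \beta_-=\rho(a,x),\quad \beta_+=\rho(x,b).$$
Since $\beta_-+\beta_+=\lambda$, we have
$$\alpha_->\beta_-,\quad \alpha_+>\beta_+,\quad \alpha_--\beta_+=2D_-(x)-\lambda,\quad \alpha_+-\beta_-=2D_+(x)-\lambda. \tag{A.4}$$

**Lemma A.1.** *Let $V$ be a polynomial of degree at most four that takes a negative value. Then $\alpha_-\wedge\alpha_+<\infty$. The polynomials $q\in\mathcal Q$ with $q(x)=s(x)$ correspond bijectively to the numbers $\tau$ satisfying*
$$\beta_-\vee\beta_+\ \le\ \tau\ \le\ \alpha_-\wedge\alpha_+, \tag{A.5}$$
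*in such a way that*
$$q(a)=s(a)\iff\tau=\alpha_-,\qquad q(a)=-s(a)\iff\tau=\beta_-,$$
$$q(b)=s(b)\iff\tau=\alpha_+,\qquad q(b)=-s(b)\iff\tau=\beta_+.$$

**Proof.** *Step 1: reduction to a bounded interval.* Choose $\mu_0$ with $V(\mu_0)<0$ and substitute $z=1/(\mu_0-\mu)$. Replace $V$ by $z^4V(\mu_0-1/z)$ and $q$ by $z^2q(\mu_0-1/z)$. This maps $[a,b]$ increasingly onto an interval, and $\mathcal P_2$ onto itself. It preserves $q/s$, the differential $d\mu/s$, and the zeros of $V$ on the projective line with their multiplicities. The assertion is therefore unchanged.

The new polynomial has degree four and leading coefficient $V(\mu_0)<0$. So we may assume that $-\infty<e_-<e_+<\infty$. At least one of these two zeros is simple, since otherwise $V$ would be a constant multiple of a square and could not change sign. Hence $\alpha_-\wedge\alpha_+<\infty$.

*Step 2: the height has a single minimum.* The functions $h$ and $H$ agree at $e_\pm$, and $h<H$ in between. Let $\Gamma$ be the open arc that follows the graph of $H$ from $x$ to $e_-$, then the graph of $h$ from $e_-$ to $e_+$, and then the graph of $H$ from $e_+$ back to $x$. The height is continuous on $\Gamma$ and tends to $+\infty$ at both ends.

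For each $\gamma$, the function $F(\cdot,\gamma)$ is a polynomial of degree at most two. It is not identically zero, because $V$ is not a square. Different points of $\Gamma$ at the same height lie over different values of $\mu$. So no height occurs more than twice.

By the intermediate value theorem, each height above the minimum $\gamma_{\min}$ occurs on both sides of a lowest point, and hence exactly once on each side. The lowest point is unique, since some height would otherwise occur three times. Thus $\Gamma$ consists of two branches, each descending strictly from $+\infty$ to $\gamma_{\min}$.

*Step 3: the two branches descend at the same rate.* For $\gamma>\gamma_{\min}$, the quadratic $F(\cdot,\gamma)$ has two distinct zeros, one on each branch. At both of them $|F_\mu|=\sqrt{P(\gamma)}$, where $P(\gamma)>0$ is its discriminant. From
$$F=\frac{V-T^2}{(\mu-x)^2}+2\gamma T-\gamma^2(\mu-x)^2$$
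we see that $P$ is a cubic with leading coefficient $8s(x)$. Equation (A.3) applies on each branch, except at the heights of $e_\pm$. So the part of either branch above height $\gamma$ has length
$$G(\gamma)=\int_\gamma^\infty\frac{2\,dt}{\sqrt{P(t)}}.$$
The function $G:[\gamma_{\min},\infty]\to[0,\infty]$ is continuous and strictly decreasing.

A point of height $\gamma$ divides $\Gamma$ into two parts. One has length $G(\gamma)$. The other contains a whole branch, and so has length at least $G(\gamma_{\min})\ge G(\gamma)$. Hence $G(\gamma)$ is the smaller of the two lengths. Reading these lengths off the definition of $\Gamma$ gives, for $\mu\in[a,b]$,
$$G(H(\mu))=\rho(\mu,x),\qquad G(h(\mu))=\{D_-(x)+D_-(\mu)\}\wedge\{D_+(x)+D_+(\mu)\}. \tag{A.6}$$

*Step 4: conclusion.* By (A.6),
$$G\big(\min_{[a,b]}H\big)=\beta_-\vee\beta_+,\qquad G\big(\max_{[a,b]}h\big)=\alpha_-\wedge\alpha_+.$$
Thus $\tau=G(\gamma)$ maps the set of $\gamma$ in (A.2) bijectively onto the set (A.5). The two statements about $-s$ follow from (A.1) and (A.6).

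Next, $q_\gamma(a)=s(a)$ holds if and only if $\tau=\alpha_-\wedge\{D_+(x)+D_+(a)\}$. The second term equals $\alpha_++\lambda$, which exceeds $\tau$. So the condition is $\tau=\alpha_-$. The statement at $b$ follows in the same way. $\Box$

**Proof of Theorem 4.1.** (a) Let $q$ maximize $c$ on $\mathcal Q$. The polynomial $V-q^2$ is nonnegative on $[a,b]$, so its zeros in $(a,b)$ are multiple. If there were two of them, $x_1$ and $x_2$, then $V=q^2+k(\mu-x_1)^2(\mu-x_2)^2$ with $k\ge0$, and $V$ would be nonnegative on $\mathbb R$. Hence the points where $|q|=s$ lie in a set $\{a,x,b\}$. The functionals $\delta_a,\delta_x,\delta_b$ are linearly independent, so Lemma 2.1 gives the assertion.

(b) Replacing $c$ by $-c$ if necessary, assume that $c_x>0$. By Lemma 2.1, $\tilde\xi_x$ is optimal if and only if some $q\in\mathcal Q$ satisfies
$$q(x)=s(x),\qquad q(a)=\operatorname{sign}(c_a)\,s(a),\qquad q(b)=\operatorname{sign}(c_b)\,s(b).$$
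By Lemma A.1, the four sign patterns require, in the order of the table,
$$\alpha_-=\beta_+,\qquad \beta_-=\alpha_+,\qquad \beta_-=\beta_+,\qquad \alpha_-=\alpha_+.$$
In each case the common value satisfies (A.5), because $\alpha_\pm>\beta_\pm$. So each equation is also sufficient.

By (A.4), the first three equations are the first three conditions of the table. In the fourth, both sides are finite by Lemma A.1, and $D_-+D_+$ is constant. Substituting $D_-(a)=D_-(m)-\lambda/2$ and $D_+(b)=D_+(m)-\lambda/2$ gives $D_+(x)=D_-(m)$. Conversely, $D_+(x)=D_-(m)<\infty$ makes both $D_\pm$ finite and gives $\alpha_-=\alpha_+$. $\Box$

**Proof of Theorem 3.1.** By (2.4), it suffices to show that $\tilde\xi_x$ is the unique $c$-optimal design for
$$c=\delta_\Delta=\ell_a(\Delta)\delta_a+\ell_x(\Delta)\delta_x+\ell_b(\Delta)\delta_b.$$

Suppose first that $V$ takes a negative value. Uniqueness then follows from Theorem 4.1(a), and there are three cases.

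- If $\Delta\in[x_-,x_+]$, then $x=\Delta$, and (A.4) shows that (A.5) has a solution. So some $q\in\mathcal Q$ has $q(\Delta)=s(\Delta)$, and the one-point design is optimal by Lemma 2.1.
- If $\Delta<x_-$, then $x=x_->a$ and $D_-(x)=\lambda/2$. The three Lagrange coefficients have signs $(+,+,-)$, so Theorem 4.1(b) applies.
- If $\Delta>x_+$, then $x=x_+<b$ and $D_+(x)=\lambda/2$. The signs are $(-,+,+)$, and Theorem 4.1(b) applies again.

Now suppose that $V\ge0$ on $\mathbb R$. All zeros have even multiplicity, so $D_\pm=\infty$ and $x=\Delta$. Write $V=q_1^2+q_2^2$ with $q_1,q_2\in\mathcal P_2$, and put
$$q=\frac{q_1(\Delta)q_1+q_2(\Delta)q_2}{s(\Delta)}.$$
Then $q(\Delta)=s(\Delta)$, and $q\in\mathcal Q$ by the Cauchy–Schwarz inequality. Hence the one-point design is optimal.

It remains to prove uniqueness in this case. If $V-q^2$ is not identically zero, it has at most three zeros in $[a,b]$, one of which is $\Delta$. Uniqueness then follows from linear independence, as before. If $V\equiv q^2$, then $q=s$ on $[a,b]$, so all $c_i$ in Lemma 2.1 are positive. Applying $c$ to $(\mu-\Delta)^2$ gives $\sum_ic_i(\mu_i-\Delta)^2=0$. Hence $\Delta$ is the only support point. $\Box$

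**Proof of Corollary 4.1.** (a) The $ED_p$ is a function of $\vartheta_2$ alone, with nonzero derivative. By (2.2), the functional for $\vartheta_2$ is a multiple of the coefficient of $\mu^2$, that is, of the second divided difference at $a,x,b$. Its coefficients alternate in sign, which is the pattern $(-,-)$ of Theorem 4.1(b).

(b) Put $\Delta=a+\kappa$. Implicit differentiation shows that the gradient of the minimum effective dose is a nonzero multiple of $\delta_\Delta-\delta_a$. If $m\le\Delta\le x_+$, take $x=\Delta$. Then $\beta_-\ge\beta_+$, and $\tau=\beta_-$ satisfies (A.5) by (A.4). Lemmas A.1 and 2.1 show that the design on $\{a,\Delta\}$ is optimal.

Otherwise the coefficients are $\ell_a(\Delta)-1$, $\ell_x(\Delta)$ and $\ell_b(\Delta)$. Their signs are $(-,+,-)$ if $\Delta<x=m$, and $(-,+,+)$ if $\Delta>x=x_+$. In both cases Theorem 4.1(b) applies. $\Box$

**Proof of Theorem 5.1.** The Lagrange coefficients of $\delta_\Delta$ have signs $(+,+,-)$. By Lemma 2.1 and (A.1), there is a polynomial $q_{\gamma_0}\in\mathcal Q$ with $\gamma_0=h(a)=H(b)$. Taylor's formula gives
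$$F_{\mu\mu\mu}(\mu,\gamma)=\int_0^1(1-t)\,t^3\,V^{(5)}\big(x+t(\mu-x)\big)\,dt,$$
which has the sign of $V^{(5)}$. By Rolle's theorem, $F(\cdot,\gamma)$ has at most three zeros in $[0,b]$. Here zeros in $(0,b]$ are counted with multiplicity, and a zero at $0$ is counted once. Note also that
$$F(0,\gamma)=-q_\gamma(0)^2/x^2\le0. \tag{A.7}$$

We claim that $a$ and $b$ are the only zeros of $F(\cdot,\gamma_0)$ in $[0,b]$. A zero in $(a,b)$ would be multiple, because $F(\cdot,\gamma_0)\ge0$ on $[a,b]$, and this would give four zeros. Suppose that there is a zero $\mu'\in[0,a)$. Then the zeros in $(0,b]$ are simple, and $F(\cdot,\gamma_0)<0$ on $(\mu',a)$.

- If $\mu'>0$, it follows that $F(0,\gamma_0)>0$, contrary to (A.7).
- If $\mu'=0$, then $q_{\gamma_0}(0)=0$ and $V<q_{\gamma_0}^2=O(\mu^2)$ near $0$, contrary to $D_-<\infty$.

This proves the claim.

Let $\Gamma_1$ follow the graph of $H$ from $x$ to $0$, and then the graph of $h$ from $0$ to $a$. Let $\Gamma_2$ follow the graph of $H$ from $x$ to $b$. Their lengths are $D_-(x)+D_-(a)$ and $\rho(x,b)$, and the difference of these lengths is $2D_-(x)-\lambda$. Both paths start at height $+\infty$. By the claim and $H(a)>h(a)$, they reach height $\gamma_0$ only at their end points.

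Now let $\gamma>\gamma_0$ with $\gamma\neq H(0)$. Then
$$F(0,\gamma)<0,\qquad F(x,\gamma)>0,\qquad F(b,\gamma)<0.$$
Each of the intervals $(0,x)$ and $(x,b)$ thus contains an odd number of zeros, counted with multiplicity. Since there are at most three in total, each contains exactly one simple zero. Call these $\mu_1(\gamma)$ and $\mu_2(\gamma)$, so that $F_\mu(\mu_1,\gamma)>0>F_\mu(\mu_2,\gamma)$. They parametrize $\Gamma_1$ and $\Gamma_2$, apart from finitely many points. By (A.3),
$$2D_-(x)-\lambda=\int_{\gamma_0}^\infty\Big\{\frac2{|F_\mu(\mu_1,\gamma)|}-\frac2{|F_\mu(\mu_2,\gamma)|}\Big\}\,d\gamma. \tag{A.8}$$

Finally, apply the trapezoidal rule with remainder to $\int_{\mu_1}^{\mu_2}F_\mu\,d\mu=0$. For some $\zeta\in(\mu_1,\mu_2)$ it gives
$$|F_\mu(\mu_1,\gamma)|-|F_\mu(\mu_2,\gamma)|=\tfrac16(\mu_2-\mu_1)^2F_{\mu\mu\mu}(\zeta,\gamma).$$
The integrand in (A.8) is therefore nonzero, with the sign opposite to that of $V^{(5)}$. $\Box$

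**Proof of Corollary 5.1.** Write the probabilities as $p_kz^k/f(z)$, where $f(z)=\sum_kp_kz^k$. The mean
$$\mu(z)=zf'(z)/f(z)=(p_1/p_0)z+O(z^2)$$
has an analytic inverse near $0$, and the variance is $z\mu'(z)$. Hence $V$ extends analytically to a neighbourhood of $0$, with $V(\mu)=\mu+O(\mu^2)$. In particular, $D_-$ is finite.

If (ii) holds, then $e_-=0$, and (i) follows from Theorem 3.1. If (ii) fails, then $V^{(5)}$ does not vanish identically near $0$, because $V$ is analytic on the whole range of the mean. So $V^{(5)}$ has no zero in some interval $(0,b]$. Choose $0<a<\Delta$ so small that $D_-(\Delta)<\lambda/2$. The design in (i) then has three doses, with $\Delta<x$ and $D_-(x)=\lambda/2$. By Theorem 5.1 it is not AC-optimal. $\Box$
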